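\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\res}{\upharpoonright}
\newcommand{\mdim}{\mathit{mdim}}
\newcommand{\Mdim}{\mathit{Mdim}}

\begin{document}
\title{Bounded Distortion of Mutual Dimension and Reductions with Bounded Use}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Case showed that Turing functionals with linearly bounded use, and with unique and linearly bounded yield, change mutual dimension by at most a constant factor. We ask whether any essentially different transformation of binary sequences, computable or not, has this property.

Call a Lebesgue measurable map $F$ \emph{tame} if, on almost every input, the complexity of the first $n$ output bits exceeds their Shannon self-information by at most $o(n)$. Total Turing functionals and measure-preserving maps are tame. Let $\alpha,\beta\geq 1$. We prove that a tame map satisfies
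\[
\alpha^{-1}\mdim(X:Y)\leq \mdim(F(X):F(Y))\leq\beta\,\mdim(X:Y)
\]
and the same inequalities for $\Mdim$, for all $X$ and $Y$, if and only if every $X$ computes $F(X)$ with use $\beta n+o(n)$ and is computed from $F(X)$ with use $\alpha n+o(n)$. Both reductions are allowed $o(n)$ bits of advice depending on $X$.

We also prove that a measurable map that preserves both mutual dimensions, and whose range has Hausdorff dimension $1$, is automatically tame. Hence every measurable surjection that preserves both mutual dimensions is the identity up to sublinear information.
\end{abstract}

\section{Introduction}
Shannon's mutual information is unchanged when the outcomes of an experiment are relabeled. Algorithmic information depends on the labels, so it is natural to ask which relabelings it tolerates. We study this question for the \emph{lower} and \emph{upper mutual dimensions}
\[
\mdim(X:Y)=\liminf_{n\to\infty}\frac{I(X\res n:Y\res n)}{n},\quad
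\Mdim(X:Y)=\limsup_{n\to\infty}\frac{I(X\res n:Y\res n)}{n}
\]
of binary sequences, introduced by Case and Lutz \cite{CL15,CL18}. Here $I(x:y)=K(y)-K(y\mid x)$.

The known results give sufficient conditions. In Euclidean space, computable bi-Lipschitz functions preserve mutual dimension \cite{CL15}. For sequences, Case \cite{Case} proved that a Turing functional with use at most $\beta n+O(1)$ raises mutual dimension by a factor of at most $\beta$. He also proved that a uniquely yielding functional with yield at most $\alpha n+O(1)$ can be inverted with use $\alpha n+O(1)$, and therefore lowers mutual dimension by a factor of at most $\alpha$. A total functional $F$ of both kinds satisfies
\begin{equation}\label{dist}
\begin{aligned}
\alpha^{-1}\mdim(X:Y)&\leq \mdim(F(X):F(Y))\leq\beta\,\mdim(X:Y),\\
\alpha^{-1}\Mdim(X:Y)&\leq \Mdim(F(X):F(Y))\leq\beta\,\Mdim(X:Y)
\end{aligned}
\end{equation}
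for all $X$ and $Y$ (see Lemma \ref{dpi}). We say that a map satisfying \eqref{dist} has \emph{distortion} $(\alpha,\beta)$.

Are there any essentially different maps of bounded distortion? Condition \eqref{dist} compares outputs only with other outputs. On its face, it allows $F$ to be a noncomputable cipher that makes $F(X)$ independent of $X$ while reproducing the correlations between sequences. It also allows the first $n$ output bits to depend on arbitrarily remote input bits. All that we know about each pair is two limits, up to a constant factor and with no rate of convergence.

Our main result, Theorem \ref{main}, shows that this is enough to force computability with the expected use bounds, up to sublinear advice, for every \emph{tame} measurable map. Tameness is a condition on the output distribution alone, and it holds whenever that distribution is computable. For $\alpha,\beta\geq1$, a measurable map $F$ is tame and has distortion $(\alpha,\beta)$ if and only if, for \emph{every} sequence $X$,
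\[
K(X\res n\mid F(X)\res\alpha n)=o(n)\quad\text{and}\quad K(F(X)\res n\mid X\res\beta n)=o(n).
\]
No loss occurs in either constant.

We know of no earlier treatment of this question. The closest results that we know concern degree structures. Kjos-Hanssen \cite{KH16} used measure theory to show that permutations of the integers induce no nontrivial automorphism of the Turing degrees. Recent preprints establish rigidity of the Turing degrees \cite{OAI} and triviality of those automorphisms of the truth-table degrees that are induced by Baire measurable maps \cite{KH26}. These results concern exact automorphisms of a reducibility, whereas our maps need not be surjective, need not preserve anything exactly, and are not assumed to respect a reducibility. For finite strings, Hutter \cite{Hutter} observes that computable injections preserve information distance up to a constant and asks about scaled self-embeddings.

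The paper is arranged as follows. Section 3 constructs a computable way of correlating two random sequences that has no approximate symmetries, and uses it to recover almost every input from its image. Section 4 passes from almost every input to every input and obtains the exact constants. Section 5 treats distortion $(1,1)$, where tameness can be replaced by the requirement that the range of $F$ have Hausdorff dimension $1$. Borrowed tools and ideas are credited where they are used.

\section{Preliminaries}
Throughout, $\Sigma=\{0,1\}$ and logarithms are binary. For real $r\geq0$, $X\res r$ consists of the first $\lceil r\rceil$ bits of $X$. We write $X+Y$ for the bitwise sum modulo $2$, $X\oplus Y$ for the interleaving of $X$ and $Y$, and $[w]$ for the set of sequences extending $w$. The uniform measure on $\Sigma^\infty$ is $\lambda$. Unless another measure is named, ``measurable'' and ``almost every'' refer to the completion of $\lambda$. A Turing functional $\Phi$ is \emph{total} if $\Phi^X$ is an infinite sequence for every oracle $X$.

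We use the following standard properties of prefix complexity $K$ \cite{LV}, which also hold for the complexity $K^A$ relative to an oracle $A$. Here $m\geq2$ bounds the lengths of the strings involved.
\begin{enumerate}[(K1)]
\item $K(x,y\mid z)=K(x\mid z)+K(y\mid x,z)+O(\log m)$. In particular, $I(x:y)=K(x)+K(y)-K(x,y)+O(\log m)$.
\item $\sum_x2^{-K(x\mid y)}\leq1$. In particular, at most $2^r$ strings $x$ satisfy $K(x\mid y)\leq r$.
\item $I(x:y)\leq I(x':y')+K(x\mid x')+K(y\mid y')+O(\log m)$.
\end{enumerate}
We put $\dim(X)=\liminf_n K(X\res n)/n$, which equals $\mdim(X:X)$. A sequence is \emph{$A$-random} if it is Martin-L\"of random relative to $A$. Every set of measure $1$ contains all $A$-random sequences for some $A$.

Four published results will be used without proof.
\begin{itemize}
\item \emph{Muchnik's theorem} \cite{Much}. For all $x,y$ of length at most $m$ there is a string $q$ with $|q|\leq K(x\mid y)+O(\log m)$, $K(q\mid x)=O(\log m)$, and $K(x\mid q,y)=O(\log m)$.
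\item \emph{The theorem of Greenberg, Miller, Shen, and Westrick} \cite{GMSW}, in relativized form. If $K^A(Y\res n)\geq n-o(n)$, then $Y$ differs from some $A$-random sequence on a set of density $0$.
\item \emph{McDiarmid's inequality} \cite{McD}. If a function of $N$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by $s>0$ or more with probability at most $\exp(-2s^2/(Nc^2))$.
\item \emph{The substochastic Birkhoff theorem} \cite{Mir}. A nonnegative square matrix whose row and column sums are at most $1$ is a convex combination of matrices of partial injections.
\end{itemize}

\begin{definition}
For $\alpha\geq1$, we write $S\preceq_\alpha T$ if $K(S\res n\mid T\res\alpha n)=o(n)$.
\end{definition}

This relation is reducibility with bounded use and sublinear advice.

\begin{lemma}\label{advice}
$S\preceq_\alpha T$ if and only if there are a sequence $A$ and a machine with oracles $T$ and $A$ that computes $S\res n$ from the first $\alpha n+o(n)$ bits of $T$ and the first $o(n)$ bits of $A$.
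\end{lemma}

\begin{proof}
Such a machine needs only $o(n)$ bits besides $T\res\alpha n$, which proves one direction. Suppose that $S\preceq_\alpha T$. The \emph{record} for $m$ consists of self-delimiting codes for $m$ and $\lceil\alpha m\rceil$, followed by a shortest program for $S\res m$ given $T\res\alpha m$. Let $\kappa_i$ be the greatest length of a record for $m<2^{i+1}$. Then $\kappa_0+\dots+\kappa_i=o(2^i)$, so there are nondecreasing positive integers $b_i\to\infty$ with $b_i(\kappa_0+\dots+\kappa_i)=o(2^i)$.

Let $A$ list, in order, the records for the numbers $\lfloor2^i(1+r/b_i)\rfloor$ with $i\geq 0$ and $0\leq r<b_i$. On input $n$, the machine finds the first record for some $m\geq n$, runs its program, and keeps $n$ bits. We have $m=n+o(n)$, and only $o(n)$ bits of $A$ are read.
\end{proof}

The argument for the data processing inequalities of \cite{Case} extends at once to this relation.

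\begin{lemma}\label{dpi}
If $S\preceq_\alpha S'$ and $T\preceq_\alpha T'$, then
\[
\mdim(S:T)\leq\alpha\,\mdim(S':T')\quad\text{and}\quad\Mdim(S:T)\leq\alpha\,\Mdim(S':T').
\]
\end{lemma}

\begin{proof}
By (K3), $I(S\res n:T\res n)\leq I(S'\res\alpha n:T'\res\alpha n)+o(n)$. The lengths $\lceil\alpha n\rceil$ have bounded gaps, so, by (K3) again, both mutual dimensions can be computed along them.
\end{proof}

\begin{definition}
For a measurable map $F:\Sigma^\infty\to\Sigma^\infty$, let $F_n(X)=F(X)\res n$ and $\lambda_F(u)=\lambda(F^{-1}[u])$. We call $F$ \emph{tame} if, for almost every $X$,
\[
K(F_n(X))\leq-\log\lambda_F(F_n(X))+o(n).
\]
\end{definition}

\begin{definition}
An oracle $A$ is \emph{useless for} $S$ if $K^A(S\res n)=K(S\res n)+o(n)$.
\end{definition}

A computable oracle is useless for every sequence, and $A$ is useless for every $A$-random sequence.

\begin{lemma}\label{tame}
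Let $F$ be measurable.
\begin{enumerate}[(1)]
\item If $\lambda_F$ is computable, then $F$ is tame. This includes all total Turing functionals and all measure-preserving maps.
\item If $F(X)\preceq_\beta X$ for all $X$, then $F$ is tame.
\item If $F$ is tame and $A$ is any oracle, then $A$ is useless for $F(X)$ for almost every $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The coding theorem \cite{LV} gives $K(u)\leq-\log\lambda_F(u)+O(\log|u|)$. For a total functional, $\lambda_F$ is computable by compactness.

(2) Let $N=\lceil\beta n\rceil$. By (K2), for each $u\in\Sigma^n$, the set of $X$ with $F_n(X)=u$ and
\[
K(X\res N\mid u)\leq N+\log\lambda_F(u)-2\log n
\]
has measure at most $\lambda_F(u)/n^2$. Summing over $u$ and applying the Borel--Cantelli lemma, we see that almost every $X$ violates this inequality, with $u=F_n(X)$, for all large $n$. On the other hand, (K1) and the hypothesis give $K(u)+K(X\res N\mid u)\leq N+o(n)$. Tameness follows.

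(3) By (K2), the strings $u\in\Sigma^n$ with $K^A(u)\leq-\log\lambda_F(u)-2\log n$ have total $\lambda_F$-weight at most $n^{-2}$. The Borel--Cantelli lemma and tameness give $K^A(F_n(X))\geq K(F_n(X))-o(n)$ almost everywhere. Finally, $K^A\leq K+O(1)$.
\end{proof}

\section{Rigid Couplings and the Recovery of Random Inputs}
The aim of this section is to show that a tame map cannot hide a random input if it lowers $\mdim$ by only a bounded factor. We correlate two random sequences through a relation that overlaps very little with its own relabelings. The model is the asymmetry of random graphs \cite{ER}, which we need in a quantitative form at all scales at once.

Fix an integer $a\geq48$, and for $j\geq0$ put
\[
k_j=2^j,\qquad h_j=(a-1)2^j,\qquad n_j=a2^j.
\]
The intervals $[h_j,n_j)$ are disjoint, and we call them \emph{windows}. Given functions $e_j:\Sigma^{h_j}\times\Sigma^{h_j}\to\Sigma^{k_j}$, we say that $(X,Y)$ \emph{meets constraint $j$} if the restriction of $X+Y$ to $[h_j,n_j)$ is $e_j(X\res h_j,Y\res h_j)$.

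Let $\Gamma$ be the distribution of the pair obtained by tossing fair coins for all bits of $X$ and for the bits of $Y$ outside the windows, and filling the windows of $Y$ so as to meet every constraint. Then $(X\res n_j,Y\res n_j)$ is uniform on the pairs meeting constraints $0,\dots,j$. Its density with respect to the uniform distribution on all pairs is
\[
D_j(X,Y)=\begin{cases}2^{k_0+\dots+k_j}&\text{if $(X,Y)$ meets constraints $0,\dots,j$,}\\0&\text{otherwise.}\end{cases}
\]
Filling the windows of $X$ instead gives the same distribution, so both marginals of $\Gamma$ are $\lambda$. Put $D_{-1}=1$ and
\[
B_j=D_j(X,Y)\,D_j(X',Y'),\qquad E_j=\{(X,X'):X\res h_j=X'\res h_j\}.
\]
Note that $0\leq B_j\leq16^{k_j}$ for $j\geq 0$.

\begin{definition}
A \emph{subcoupling} is a Borel measure on $\Sigma^\infty\times\Sigma^\infty$ whose two marginals are at most $\lambda$.
\end{definition}

\begin{lemma}[Rigid Coupling Lemma]\label{rigid}
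There is a computable sequence $(e_j)$ such that, for all $j\geq0$ and all subcouplings $\pi$ and $\rho$,
\begin{equation}\label{step}
\iint_{(X,X')\notin E_j}(B_j-B_{j-1})\,d\pi(X,X')\,d\rho(Y,Y')\leq2^{-n_j/4}.
\end{equation}
For this sequence, $\Gamma$-almost every pair satisfies $\mdim(X:Y)\geq1/a$.
\end{lemma}

\begin{proof}
Suppose that $e_0,\dots,e_{j-1}$ have been chosen, and write $n=n_j$ and $k=k_j$. The integral is a bilinear function of the matrices $2^n\pi([x]\times[x'])$ and $2^n\rho([y]\times[y'])$, indexed by $\Sigma^n$. Their row and column sums are at most $1$. By the substochastic Birkhoff theorem, it suffices to treat the matrices of two partial injections $\sigma,\tau$ of $\Sigma^n$. There are at most $\exp((n+1)2^{n+1})$ such pairs. For each of them, the integral is $4^{-n}$ times the sum of $B_j-B_{j-1}$ over the tuples $(x,y,x',y')=(x,y,\sigma x,\tau y)$ with $x\res h_j\neq x'\res h_j$.

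Choose the values of $e_j$ independently and uniformly. In each term, constraint $j$ for $(x,y)$ and constraint $j$ for $(x',y')$ involve different arguments of $e_j$. They hold together with probability $4^{-k}$, so each term has mean $0$. Changing one value of $e_j$ affects at most $2\cdot4^k$ terms, each by at most $16^k$. It therefore changes the integral by at most $2^{6k+1-2n}$. There are at most $4^n$ values, so by McDiarmid's inequality \eqref{step} fails for $(\sigma,\tau)$ with probability at most
\[
\exp(-2^{3n/2-12k-1})\leq\exp(-2^{5n/4-1}).
\]
Since $n\geq48$, we have $2^{5n/4-1}>(n+1)2^{n+1}$. Some $e_j$ therefore works for all $(\sigma,\tau)$, and a finite search finds one.

If $n_{j-1}\leq t\leq n_j$, then at least $2^j-1\geq t/a-1$ of the first $t$ positions lie in windows. The bits of $Y$ in those positions can be computed from $X\res t$ and the remaining bits of $Y\res t$. Hence $K(X\res t,Y\res t)\leq2t-t/a+O(\log t)$. Almost surely $X$ and $Y$ are each Martin-L\"of random, and then (K1) gives $\mdim(X:Y)\geq1/a$.
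\end{proof}

From now on, $\Gamma$ is built from this sequence $(e_j)$. The next proof enumerates all candidate relabelings, keeps those that differ from the ones already kept, and shows that few are kept. Romashchenko \cite{Rom} uses a selection of this kind to find the cores of clusters of strings.

\begin{lemma}[Decoding Lemma]\label{decode}
Fix integers $a\geq48$ and $b\geq1$. The following holds for all large $n$ and all integers $\ell,\ell'\in[-1,2n]$, with $d=n/(ab)$ and $m=\lceil n/(9b)\rceil$. Let $f$ and $g$ be measurable partial maps from $\Sigma^\infty$ to $\Sigma^n$ such that
\begin{enumerate}[(i)]
\item $\lambda(f^{-1}(u))<2^{-\ell}$ and $\lambda(g^{-1}(u))<2^{-\ell'}$ for all $u$, and
\item with $\Gamma$-probability greater than $n^{-4}$, both $f(X)$ and $g(Y)$ are defined and $K(f(X),g(Y))\leq\ell+\ell'-d$.
\end{enumerate}
Then $K(X\res m\mid f(X))\leq33n/a$ for some $X$ in the domain of $f$.
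\end{lemma}

\begin{proof}
A \emph{candidate} is a pair $(f,g)$ satisfying (i) and (ii) whose domains and values depend on only finitely many bits. It suffices to prove the lemma for candidates. Indeed, let $(f,g)$ be a counterexample. By changing $f$ and $g$ on a set of arbitrarily small measure, we obtain maps $\tilde f$ and $\tilde g$ that depend on finitely many bits. Delete from the domain of $\tilde f$ every $X$ with $K(X\res m\mid\tilde f(X))\leq33n/a$. This set also depends on finitely many bits, and it lies where $\tilde f$ already differed from $f$. Conditions (i) and (ii) impose strict bounds on measures, and the marginals of $\Gamma$ are $\lambda$. Thus a small enough change gives a candidate that is a counterexample.

Given $n,\ell,\ell'$, the candidates are computably enumerable. Enumerate them so that each occurs infinitely often. Put $t=2^{\lceil16n/a\rceil+1}$, and maintain a list $L(u)\subseteq\Sigma^m$, initially empty, for each $u\in\Sigma^n$. When $(f,g)$ occurs, \emph{reject} it if $X\res m\in L(f(X))$ for some $X$ in the domain of $f$. Otherwise \emph{keep} it, and add to each $L(u)$ all $w\in\Sigma^m$ with
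\[
\lambda(f^{-1}(u)\cap[w])>2^{-\ell}/t.
\]
By (i), this adds fewer than $t$ strings to each list.

We claim that fewer than $t$ occurrences are kept. Granting this, each list has fewer than $t^2$ members, so every $w\in L(u)$ satisfies
\[
K(w\mid u)\leq2\log t+O(\log n)\leq33n/a.
\]
Moreover, every candidate is eventually rejected, and the lemma follows.

Suppose, then, that $(f_1,g_1),\dots,(f_t,g_t)$ are kept, in this order. Let
\[
P_i(u,v)=\Gamma\{f_i(X)=u,\ g_i(Y)=v\},\qquad Q_{ii'}=2^{\ell+\ell'}\sum_{u,v}P_i(u,v)P_{i'}(u,v).
\]
The average of the $P_i$ gives weight greater than $n^{-4}$ to the set of pairs with $K(u,v)\leq\ell+\ell'-d$. This set has at most $2^{\ell+\ell'-d}$ members, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{lower}
\frac1{t^2}\sum_{i,i'}Q_{ii'}\geq n^{-8}2^d.
\end{equation}

For an upper bound, fix $i$ and $i'$. Let $\pi$ be $2^\ell$ times the restriction of $\lambda\times\lambda$ to the pairs $(X,X')$ for which $f_i(X)$ and $f_{i'}(X')$ are defined and equal. Define $\rho$ in the same way from $2^{\ell'}$, $g_i$, and $g_{i'}$. By (i), both are subcouplings. Since the four maps depend on finitely many bits, for all large $J$,
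\[
Q_{ii'}=\iint B_J\,d\pi\,d\rho.
\]
Choose $j_0$ with $k_{j_0}\leq d/8<2k_{j_0}$. Then $B_{j_0}\leq2^{d/2}$. Write $B_J$ as $B_{j_0}$ plus the differences $B_j-B_{j-1}$. Using \eqref{step} outside $E_j$ and the bound $B_j\leq16^{k_j}$ on $E_j$, we get
\[
Q_{ii'}\leq2^{d/2}+1+\sum_{j>j_0}16^{k_j}\pi(E_j).
\]

We split the last sum in two. If $k_j>4n/a$, then $\pi(E_j)\leq2^{\ell-h_j}\leq2^{2n-h_j}$ gives
\[
16^{k_j}\pi(E_j)\leq2^{(5-a/2)k_j}\leq2^{-k_j},
\]
so these terms add up to at most $1$. The coefficients $16^{k_j}$ of the other terms add up to at most $t$. Also, for $j>j_0$ we have $h_j>(a-1)d/8\geq n/(9b)$, so $E_j$ is contained in $E=\{(X,X'):X\res m=X'\res m\}$. Therefore
\begin{equation}\label{upper}
Q_{ii'}\leq2^{d/2}+2+t\,\pi(E).
\end{equation}

If $i=i'$, then $\pi(E)\leq1$. If $i<i'$, then
\[
\pi(E)=2^\ell\sum_{u\in\Sigma^n}\sum_{w\in\Sigma^m}\lambda(f_i^{-1}(u)\cap[w])\,\lambda(f_{i'}^{-1}(u)\cap[w])\leq\frac1t.
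\]
Indeed, when the second factor is nonzero, $w$ was absent from $L(u)$ when $(f_{i'},g_{i'})$ was kept, so the first factor is at most $2^{-\ell}/t$. The case $i>i'$ is symmetric. Averaging \eqref{upper} now bounds the left side of \eqref{lower} by $2^{d/2}+4$. This is impossible for large $n$, which proves the claim.
\end{proof}

\begin{theorem}\label{recover}
Let $F$ be measurable and tame, and let $\alpha\geq1$. Suppose that
\[
\mdim(X:Y)\leq\alpha\,\mdim(F(X):F(Y))
\]
for all $X$ and $Y$. Then there is a constant $c\geq 1$ such that $X\preceq_cF(X)$ for almost every $X$.
\end{theorem}

\begin{proof}
Fix an integer $b>\alpha$, and let $a\geq48$ be any integer. When $\lambda_F(u)>0$, let $\ell(u)\geq-1$ be the largest integer with $\lambda_F(u)<2^{-\ell(u)}$. Draw $(X,Y)$ from $\Gamma$, and write $U=F_n(X)$ and $V=F_n(Y)$. By Lemma \ref{rigid} and the hypothesis, almost surely $I(U:V)\geq n/(a\alpha)-o(n)$. Hence, almost surely, for all large $n$,
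\begin{equation}\label{event}
K(U,V)\leq\ell(U)+\ell(V)-\frac n{ab}\quad\text{and}\quad\ell(U),\ell(V)\leq2n.
\end{equation}
The first assertion follows from (K1) and tameness. The second follows from the Borel--Cantelli lemma, because the strings $u\in\Sigma^n$ with $\lambda_F(u)<2^{-2n}$ have total weight at most $2^{-n}$.

Let $m=\lceil n/(9b)\rceil$, and call $X$ \emph{bad at $n$} if $K(X\res m\mid F_n(X))>33n/a$. For integers $\ell,\ell'\in[-1,2n]$, let $f$ be the restriction of $F_n$ to the bad $X$ with $\ell(F_n(X))=\ell$, and let $g$ be its restriction to the $Y$ with $\ell(F_n(Y))=\ell'$. This pair satisfies (i) of the Decoding Lemma and violates its conclusion, so for large $n$ it violates (ii). Thus the probability that \eqref{event} holds and $X$ is bad at $n$ is at most $(2n+2)^2n^{-4}$.

These bounds are summable, so almost every $X$ is bad at only finitely many $n$. This holds for every $a\geq48$. Taking $n=9bm$, we obtain $X\preceq_{9b}F(X)$ almost everywhere.
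\end{proof}

\section{Maps with Bounded Distortion and Reductions with Bounded Use}
Theorem \ref{recover} gives one of the two reductions, with a poor constant and with a null set of exceptions. To remove these defects, we show that the failure of a reduction is detected by a test sequence, which can often be chosen to avoid a given null set.

\begin{lemma}[Test Sequence Lemma]\label{test}
Let $\gamma,c\geq1$. Suppose that $S\not\preceq_\gamma T$ and that $A$ is useless for $S$. Then there is an $A$-random sequence $Y$ such that
\[
\Mdim(S:Z)>\gamma\,\Mdim(T:Z')
\]
for all sequences $Z$ and $Z'$ with $Y\preceq_cZ$ and $Z'\preceq_cY$.
\end{lemma}

\begin{proof}
Choose $0<\delta<1/(2c)$ such that $K(S\res n\mid T\res\gamma n)>2\delta n$ for infinitely many $n$, and put $\theta=\delta/(\gamma+\delta)$. For a large such $n$, apply Muchnik's theorem to $x=S\res n$ and $y=T\res\gamma n$. The resulting string $q$ satisfies $K(q\mid y)\geq K(x\mid y)-O(\log n)$. Hence $|q|\geq\delta n$ and $K(q\mid y)\geq|q|-O(\log n)$. Its prefix $p$ of length $\lfloor\delta n\rfloor$ therefore satisfies
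\begin{equation}\label{p1}
K(p\mid S\res n)=O(\log n),\qquad K(p\mid T\res\gamma n)\geq|p|-O(\log n).
\end{equation}
For $t>\gamma n$, extending the condition to $T\res t$ saves at most $\min(\delta n,t-\gamma n)$ bits, up to a logarithmic term. This minimum is at most $(1-\theta)\delta n+\theta(t-\gamma n)=\theta t$. Thus, for every $t$,
\begin{equation}\label{p2}
K(p\mid T\res t)\geq|p|-\theta t-O(\log(n+t)).
\end{equation}
By (K1) and \eqref{p1},
\[
K^A(x)\leq K^A(p)+K(x\mid p)+O(1)\leq K^A(p)+K(x)-|p|+O(\log n).
\]
Since $A$ is useless for $S$, it follows that
\begin{equation}\label{p3}
K^A(p)\geq|p|-o(n).
\end{equation}

Take such lengths $m_1<m_2<\cdots$, with $m_1$ large and $m_{j+1}\geq m_j^2$, and let $p_j$ be the string obtained for $m_j$. Let $P$ carry $p_j$ on the block $[\,|p_j|,2|p_j|\,)$ for each $j$, with zeros elsewhere. Form $Y$ by replacing the bits outside these blocks by fair coin tosses. Let $r_N$ be the string of tosses among the first $N$ positions. By (K2) and the Borel--Cantelli lemma, we can fix the tosses so that
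\begin{equation}\label{toss}
K^A(r_N\mid P\res N,T\res N)\geq|r_N|-O(\log N).
\end{equation}

Given a large $N$, let $j$ be greatest with $|p_j|<N$, and let $p'$ be the part of $p_j$ that lies in $Y\res N$. Then $m_j=O(N)$, the earlier blocks have total length $O(\sqrt N)$, and the locations of the first $j$ blocks can be described with $o(N)$ bits. In particular, $|p'|+|r_N|=N-o(N)$. Since $p_j$ is recovered from $p'$ and $|p_j|-|p'|$ further bits, \eqref{p2} and \eqref{p3} also hold with $p'$ in place of $p$ and $n=m_j$. Combining them with \eqref{toss} by (K1), we obtain, uniformly for $t\leq N$,
\begin{equation}\label{y}
K(Y\res N\mid T\res t)\geq N-\theta t-o(N),\qquad K^A(Y\res N)\geq N-o(N).
\end{equation}

If $Z'\preceq_cY$, then (K3) and \eqref{y} give
\[
I(T\res t:Z'\res t)\leq I(T\res t:Y\res ct)+o(t)\leq\theta t+o(t),
\]
so $\Mdim(T:Z')\leq\theta$. If $Y\preceq_cZ$, then $K(p_j\mid Z\res m_j)=o(m_j)$, because $2c|p_j|\leq m_j$. By (K3) and \eqref{p1},
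\[
I(S\res m_j:Z\res m_j)\geq I(p_j:p_j)-o(m_j)=\delta m_j-o(m_j).
\]
Hence $\Mdim(S:Z)\geq\delta>\gamma\theta$.

Finally, by \eqref{y} and the theorem of Greenberg, Miller, Shen, and Westrick, changing $Y$ on a set of density $0$ makes it $A$-random. The changes below $N$ can be described with $o(N)$ bits, so they do not affect the relations $Y\preceq_cZ$ and $Z'\preceq_cY$.
\end{proof}

We can now prove the main result. To reach nonrandom sequences, we write an arbitrary $P$ as the sum of the random sequences $R$ and $P+R$, as in the self-correction method of Blum, Luby, and Rubinfeld \cite{BLR}.

\begin{theorem}[Bounded Distortion Theorem]\label{main}
Let $F:\Sigma^\infty\to\Sigma^\infty$ be measurable, and let $\alpha,\beta\geq1$. The following are equivalent.
\begin{enumerate}[(1)]
\item $F$ is tame and has distortion $(\alpha,\beta)$.
\item For every sequence $X$, $X\preceq_\alpha F(X)$ and $F(X)\preceq_\beta X$.
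\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{dpi} and \ref{tame}(2) show that (2) implies (1). Assume (1). We apply the Test Sequence Lemma four times.

\emph{Step 1: $F(R)\preceq_\beta R$ for almost every $R$.} By Theorem \ref{recover}, there are a constant $c$ and an oracle $A$ such that $Y\preceq_cF(Y)$ for every $A$-random $Y$. By Lemma \ref{tame}(3), $A$ is useless for $F(R)$ for almost every $R$. Suppose that $F(R)\not\preceq_\beta R$ for such an $R$. Lemma \ref{test}, with $Z=F(Y)$ and $Z'=Y$, gives
\[
\Mdim(F(R):F(Y))>\beta\,\Mdim(R:Y),
\]
contrary to \eqref{dist}.

\emph{Step 2: for every $P$, we have $P\preceq_{2\alpha}F(P\oplus R)$ for almost every $R$.} By Step 1, there is an oracle $A'$ such that $F(Y)\preceq_\beta Y$ for every $A'$-random $Y$. For almost every $R$, both $R$ and $P+R$ are $A'$-random. Let $S$ be either of them, so that $A'$ is useless for $S$. Since $S\preceq_2P\oplus R$, Lemma \ref{dpi} and \eqref{dist} give, for all $Y$,
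\[
\Mdim(S:Y)\leq2\,\Mdim(P\oplus R:Y)\leq2\alpha\,\Mdim(F(P\oplus R):F(Y)).
\]
If $S\not\preceq_{2\alpha}F(P\oplus R)$, this contradicts Lemma \ref{test} with oracle $A'$, $c=\beta$, $Z=Y$, and $Z'=F(Y)$. Thus $S\preceq_{2\alpha}F(P\oplus R)$ for both choices of $S$, and the same follows for their sum $P$.

\emph{Step 3: $F(X)\preceq_\beta X$ for every $X$.} Suppose that this fails for $X$. Let $P$ be the test sequence that Lemma \ref{test} gives for $S=F(X)$, $T=X$, $\gamma=\beta$, $c=2\alpha$, and a computable oracle. Choose $R$ as in Step 2 with the additional property
\[
K(R\res n\mid X\res n,P\res n)\geq n-O(\log n),
\]
which holds almost everywhere. By (K1) and (K3), this property implies $\Mdim(X:P\oplus R)\leq\Mdim(X:P)$. Taking $Z=F(P\oplus R)$ and $Z'=P$, we obtain
\[
\Mdim(F(X):F(P\oplus R))>\beta\,\Mdim(X:P)\geq\beta\,\Mdim(X:P\oplus R),
\]
contrary to \eqref{dist}.

\emph{Step 4: $X\preceq_\alpha F(X)$ for every $X$.} Otherwise, apply Lemma \ref{test} with $S=X$, $T=F(X)$, $\gamma=\alpha$, $c=\beta$, and a computable oracle. By Step 3 we may take $Z=Y$ and $Z'=F(Y)$. This gives $\Mdim(X:Y)>\alpha\,\Mdim(F(X):F(Y))$, again contrary to \eqref{dist}.
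\end{proof}

Lemmas \ref{advice} and \ref{tame}(1) give the following form of the theorem, in which tameness does not appear.

\begin{corollary}
Let $F$ be a total Turing functional or a measure-preserving map, and let $\alpha,\beta\geq1$. Then $F$ has distortion $(\alpha,\beta)$ if and only if, for every $X$ and with $o(n)$ bits of advice depending on $X$, the sequence $X$ computes $F(X)$ with use $\beta n+o(n)$ and $F(X)$ computes $X$ with use $\alpha n+o(n)$.
\end{corollary}

The advice cannot be omitted. The functional that writes $0$ in every position $2^j$ and copies the other bits has distortion $(1,1)$. Each of its outputs has uncountably many preimages, and so cannot compute them all.

\section{Maps that Preserve Mutual Dimension}
We say that $F$ \emph{preserves mutual dimension} if it has distortion $(1,1)$. For such maps, tameness follows from a large range. The reason is that the image of a sequence of high dimension is nearly determined by the images of two random sequences.

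\begin{lemma}\label{recon}
Let $F$ preserve mutual dimension, let $X\in\Sigma^\infty$, and put $\theta=1-\dim(X)$. For almost every $R$,
\[
K(F_n(X)\mid F_n(R),F_n(X+R))\leq9\theta n+o(n).
\]
\end{lemma}

\begin{proof}
For almost every $R$, $K(X\res n,R\res n)\geq(2-\theta)n-o(n)$. Fix such an $R$. Write each sequence $Z$ as $Z_0\oplus Z_1$, and put $W_i=X_i\oplus R_i$ for $i=0,1$.

Let $Z\in\{X,R,X+R\}$. Up to $O(1)$ bits, $Z_i\res(n/2)$ is computable from $Z\res n$ and also from $W_i\res n$. Together with $3n/2+O(1)$ further bits, it determines $(X\res n,R\res n)$, so its complexity is at least $(1/2-\theta)n-o(n)$. By (K3),
\[
\mdim(W_i:Z)\geq1/2-\theta.
\]
Up to $O(1)$ bits, the $n$-bit prefixes of either pair $(R,X+R)$ or $(W_0,W_1)$ determine $(X\res n,R\res n)$. By (K1),
\[
\Mdim(R:X+R)\leq\theta,\qquad\Mdim(W_0:W_1)\leq\theta.
\]
All of these bounds also hold for the images under $F$.

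For $u,v,w\in\Sigma^n$, the inequality $K(u,v\mid w)\leq K(u\mid w)+K(v\mid w)+O(1)$ and (K1) give
\[
K(w\mid u,v)\leq n-I(w:u)-I(w:v)+I(u:v)+O(\log n).
\]
Consequently $K(F_n(W_i)\mid F_n(R),F_n(X+R))$, for $i=0,1$, and $K(F_n(X)\mid F_n(W_0),F_n(W_1))$ are each at most $3\theta n+o(n)$. Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{range}
If $F$ is measurable, preserves mutual dimension, and has a range of Hausdorff dimension $1$, then $F$ is tame.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1$, and let $S_n=\{u\in\Sigma^n:\lambda_F(u)>2^{-(1-\varepsilon)n}\}$. Then $|S_n|\leq2^{(1-\varepsilon)n}$. Since $K(u)\leq n+O(\log n)$ on $\Sigma^n$, it suffices to show that almost every $R$ has $F_n(R)\in S_n$ for only finitely many $n$. Suppose that this is false. Define
\begin{align*}
L_n(u)&=\{v\in\Sigma^n:K(v\mid u,s)\leq\varepsilon n/2\text{ for some }s\in S_n\},\\
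C_n&=\{v\in\Sigma^n:\lambda\{R:v\in L_n(F_n(R))\}\geq n^{-2}\}.
\end{align*}
By (K2), $|L_n(u)|\leq2^{(1-\varepsilon/2)n}$, and hence $|C_n|\leq n^22^{(1-\varepsilon/2)n}$.

Let $\dim(X)>1-\varepsilon/18$. If $R$ is uniformly distributed, then so is $X+R$. Thus, with positive probability, $F_n(X+R)\in S_n$ for infinitely many $n$. By Lemma \ref{recon}, with positive probability, $F_n(X)\in L_n(F_n(R))$ for infinitely many $n$. The probabilities of these last events are therefore not summable, so $F_n(X)\in C_n$ for infinitely many $n$.

If instead $\dim(X)\leq1-\varepsilon/18$, then $K(F_n(X))\leq(1-\varepsilon/20)n$ for infinitely many $n$, because $\dim(F(X))=\dim(X)$. In both cases, for infinitely many $n$, the string $F_n(X)$ lies in a set that does not depend on $X$ and has $O(2^{(1-\varepsilon/20)n})$ members. The range of $F$ thus has Hausdorff dimension at most $1-\varepsilon/20$, a contradiction.
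\end{proof}

\begin{theorem}\label{iso}
For a measurable map $F:\Sigma^\infty\to\Sigma^\infty$, the following are equivalent.
\begin{enumerate}[(1)]
\item $F$ preserves mutual dimension, and its range has Hausdorff dimension $1$.
\item For every sequence $X$,
\[
K(X\res n\mid F(X)\res n)=o(n)\quad\text{and}\quad K(F(X)\res n\mid X\res n)=o(n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{range} and Theorem \ref{main} show that (1) implies (2). Assume (2). Then $F$ preserves mutual dimension by Lemma \ref{dpi}. Suppose that its range has Hausdorff dimension less than $s$, where $s<1$. Then there is a set $W$ of strings with $\sum_{w\in W}2^{-s|w|}<\infty$ that contains infinitely many prefixes of each $F(X)$. For $w\in W$, the set
\[
\{X:K(X\res|w|\mid w)\leq(1-s)|w|\}
\]
has measure at most $2^{-s|w|}$. By (2), every $X$ belongs to this set for infinitely many $w\in W$. This contradicts the Borel--Cantelli lemma.
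\end{proof}

\begin{corollary}
If a measurable surjection $F$ preserves mutual dimension, then $X\preceq_1F(X)$ and $F(X)\preceq_1X$ for every $X$. In particular, for all $X$ and $Y$,
\[
\mdim(F(X):Y)=\mdim(X:Y)\quad\text{and}\quad\Mdim(F(X):Y)=\Mdim(X:Y).
\]
\end{corollary}

Preserving the dimensions of individual sequences would not suffice. The map that exchanges two mutually random sequences and fixes all others is a measure-preserving bijection that does so.

We do not know whether tameness already follows from measurability and bounded distortion, or whether a nonmeasurable bijection can preserve mutual dimension without satisfying Theorem \ref{iso}(2).

\end{document}
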